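\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\hat{\mathcal V}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{p}{\to}}
\allowdisplaybreaks

\title{A Short Proof of Wilks' Theorem for Random Forests\\ and Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem of Chiang, Matsushita and Otsu for the empirical likelihood (EL) and modified EL statistics of a subsampled ensemble. We treat the jackknife pseudo-values as one vector in $\R^n$. Its Monte Carlo error is spread evenly over directions, so a single fourth-moment inequality controls the length of the error, its largest coordinate, and its inner product with the signal. The argument covers dense and sparse subsampling together and dispenses with two of the original assumptions. The printed theorem needs two repairs: a sign in the modification, and a Lindeberg condition on the first projection. We show that the latter is necessary under sparse subsampling and automatic for honest random forests.
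\end{abstract}

\section{Introduction}
A subsampled random forest averages trees \citep{breiman2001random} grown on a small fraction of the possible subsamples. The resulting Monte Carlo error may be negligible in the prediction and still be substantial in a jackknife estimate of its variance. \citet*{cmo}, henceforth CMO, describe the consequences for empirical likelihood (EL). Their main result, Theorem 2, says that the jackknife EL statistic converges to $(1+C_*)^{-1}\chi_1^2$, where $C_*$ measures the sparsity of subsampling, and that a modified statistic converges to $\chi_1^2$.

Their proof rests on nine auxiliary lemmas. It imports a central limit theorem for incomplete $U$-statistics, analyzes the jackknife variance separately in two regimes, and expands fourth moments by counting the subsamples that contain given pairs of observations. The largest pseudo-value and the covariance between signal and noise each require an assumption of their own.

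This paper replaces these steps by two observations. Attach to each index set $A$ the vector $a_A\in\R^n$ that equals one on $A$, is constant off $A$, and sums to zero. The centered pseudo-values form a linear combination of the vectors $a_\iota$ of the selected subsamples $\iota$. First, the average of $a_\iota$ over $\iota\supseteq A$ is $a_A$. This yields the Hoeffding decomposition of all pseudo-values at once. Second, the vectors $a_\iota$ are isotropic in a space of dimension $n-1$. An elementary inequality then shows that the Monte Carlo error has nearly constant length and is nearly orthogonal both to the signal and to every coordinate axis. The only outside results in the proof are Hoeffding's decomposition and Lindeberg's central limit theorem. The whole argument is in Sections \ref{app:H} and \ref{app:main} and the two lemmas of Appendix \ref{app:aux}.

The theorem of CMO is false exactly as printed, and our statement differs from it in two places. Their modification is displayed with $\cV_1+\cV_2$, whereas their proof uses $\cV_1-\cV_2$; only the latter gives a pivotal limit. Their proof also applies a law of large numbers and a central limit theorem to a triangular array without a Lindeberg condition. We add that condition. Section \ref{sec:nec} shows that the printed claims can fail without it, and that under sparse subsampling it holds in every case where they are true. The same section uses our proof to find the limits under the hypotheses of CMO alone, apart from a degenerate case in which the statistics can be infinite.

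\subsection{Literature}
EL originates with \citet{owen1988,owen1990} and its jackknife version with \citet*{jing2009}. \citet{matsushita2021} modify pseudo-values to remove the bias described by \citet{efronstein}. The statistics studied here, the two asymptotic regimes, and the limits in Theorems \ref{thm:EL}, \ref{thm:mEL} (i)--(ii) and \ref{thm:RF} are due to CMO. We know of no other proof of their theorem.

Central limit theorems for $U$-statistics of growing order are given by \citet{wagerathey}, \citet{diciccio}, and \citet*{peng2022}; we use the last paper's form of Hoeffding's decomposition for randomized kernels. Under dense subsampling, \citet*{peng2021} and \citet{juergens} prove consistency of the infinitesimal and the ordinary jackknife, respectively. Juergens points out that the law of large numbers for the squared first projection is a separate requirement, and imposes a Lyapunov condition to obtain it. Our bound on the higher projections is the usual Efron--Stein calculation, which CMO also use. \citet{roychowdhury} avoid variance estimation altogether by means of a cheap bootstrap.

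Up to centering and scale, our vector of pseudo-values is the vector of resampling covariances of \citet{efron2014}. \citet*{wager2014} approximate the mean and variance of the Monte Carlo error in its squared length, and Lemma \ref{lem:noise} can be read as a rigorous counterpart of their calculation. The first half of that lemma is the standard variance bound for a quadratic form; compare \citet[Lemma B.26]{bai}. Lemma \ref{lem:EL} is Owen's quadratic expansion, proved by the concavity argument of \citet{hjort}.

\medskip
\noindent\textbf{Notation:} For vectors, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ the maximum norm, and $\one=(1,\ldots,1)^\top$. The size of a set $A$ is $|A|$. The symbol $\lesssim$ hides a factor that does not depend on $n$. Limits are taken as $n\to\infty$, and dependence on $n$ is often suppressed.

\section{Empirical likelihood under dense subsampling}\label{sec:EL}
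Let $Z_1,\ldots,Z_n$ be i.i.d., and let $\iota$ range over the subsets of $\{1,\ldots,n\}$ of size $s=s_n$. The base learner on $\iota$ is $h_\iota=h_n(Z_\iota,\omega_\iota)$, where $h_n$ is symmetric in its $s$ data arguments and the $\omega_\iota$ are i.i.d.\ and independent of the data. Write $h$ for $h_{\{1,\ldots,s\}}$ and put
\[
\theta_n=\E[h],\qquad g(z)=\E[h\mid Z_1=z]-\theta_n,\qquad \zeta_1=\E[g(Z_1)^2]>0,\qquad \zeta_s=\Var(h).
\]
Subsamples are selected by i.i.d.\ Bernoulli$(p)$ variables $\rho_\iota$, independent of everything else. With $B=\sum_\iota\rho_\iota$ and $N=\E[B]=p\binom ns$, the ensemble and its leave-one-out versions are
\[
\hat\theta=\frac1B\sum_\iota\rho_\iota h_\iota,\qquad
\hat\theta^{(i)}=\frac{n}{(n-s)B}\sum_{\iota\not\ni i}\rho_\iota h_\iota .
\]
At a candidate value $t$, the vector $V(t)\in\R^n$ of pseudo-values has entries
\[
V_i(t)=n\hat\theta-(n-1)\hat\theta^{(i)}-t .
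\]
The EL statistic, in its dual form, is
\[
\ell(t)=\mathcal L(V(t)),\qquad \mathcal L(z)=2\sup_{\lambda}\sum_{i=1}^n\log(1+\lambda z_i),
\]
where $\lambda$ ranges over the values for which all the logarithms are defined. The relevant scales are
\[
\tau=s\sqrt{\frac{\zeta_1}{n}},\qquad
\xi_i=\frac{g(Z_i)}{\sqrt{n\zeta_1}},\qquad
c_n=\frac nN\frac{\zeta_s}{s\zeta_1}=\frac{s\zeta_s}{N\tau^2}.
\]
Subsampling is called dense if $c_n\to0$ and sparse if $c_n\to C_*\in(0,\infty)$.

\begin{assumption}\label{asm:basic}
{\rm (i)} $s\to\infty$ and $\zeta_s/(n\zeta_1)\to0$. {\rm (ii)} $\E[h^4]/\zeta_s^2=o(n/s)$.
\end{assumption}

\begin{assumption}[Lindeberg]\label{asm:L}
$n\E[\xi_1^2\,\I\{|\xi_1|>\epsilon\}]\to0$ for every $\epsilon>0$.
\end{assumption}

Assumption \ref{asm:basic} (i) is the rate condition of CMO. It implies $s/n\to0$, since $s\zeta_1\le\zeta_s$. Their remaining hypotheses are
\begin{gather}
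\E[h^6]\lesssim1,\qquad \zeta_s\gtrsim1,\label{eq:cmo1}\\
\max_\iota|h_\iota|=o_p\bigl(\sqrt{n\zeta_1}\bigr),\qquad
\operatorname*{ess\,sup}\E[h^2\mid Z_1]=o(n/s),\label{eq:cmo2}
\end{gather}
the last of which enters only in their Theorem 2. Assumption \ref{asm:basic} (ii) is weaker than \eqref{eq:cmo1}, and the main proof uses neither part of \eqref{eq:cmo2}. Like CMO, we first state the results for a kernel recentered so that $\theta_n=0$.

\begin{theorem}\label{thm:EL}
Let Assumptions \ref{asm:basic} and \ref{asm:L} hold with $\theta_n=0$. If $c_n\to0$, then $\ell(\theta_n)\dto\chi_1^2$.
\end{theorem}

This is the case $C_*=0$ of the next theorem and needs no separate argument.

\section{Sparse subsampling and modified empirical likelihood}\label{sec:mEL}
Observe that $V(t)=V(\hat\theta)+(\hat\theta-t)\one$. The modification rescales the second term. Define
\[
\cV_1=\frac1n\|V(\hat\theta)\|^2,\qquad
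\cV_2=\frac{n(s-1)}{B}\hat\zeta_s,\qquad
\hat\zeta_s=\frac1B\sum_\iota\rho_\iota h_\iota^2-\hat\theta^2,
\]
and
\begin{equation}\label{eq:mEL}
\tilde\ell(t)=\mathcal L\bigl(V(\hat\theta)+\hat r\,(\hat\theta-t)\one\bigr),\qquad
\hat r=\sqrt{\frac{\cV_1}{\cV_1-\cV_2}},
\end{equation}
with $\hat r=1$ if $\cV_1\le\cV_2$. The main result is the following.

\begin{theorem}\label{thm:mEL}
Let Assumptions \ref{asm:basic} and \ref{asm:L} hold, and let $c_n\to C_*\in[0,\infty)$. If $\theta_n=0$, then
\begin{align*}
{\rm (i):}\quad&\ell(\theta_n)\dto(1+C_*)^{-1}\chi_1^2,\\
{\rm (ii):}\quad&\tilde\ell(\theta_n)\dto\chi_1^2 .
\end{align*}
More generally, if $\theta_n^2/\zeta_s\to\nu\in[0,\infty)$ and $t_n=\theta_n+o(\tau)$, then
\begin{equation}\label{eq:general}
\ell(t_n)\dto(1+C_*+\nu C_*)^{-1}\chi_1^2,\qquad
\tilde\ell(t_n)\dto(1+\nu C_*)^{-1}\chi_1^2 .
\end{equation}
\end{theorem}

Section \ref{app:main} contains the proof.

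The constant $1+C_*$ comes from Pythagoras' theorem. For a centered kernel, $V(\hat\theta)/(n\tau)$ is close to $\xi+y$. The signal $\xi=(\xi_1,\ldots,\xi_n)^\top$ has squared length near $1$, the Monte Carlo error $y$ has squared length near $C_*$, and the two are nearly orthogonal.

The proof also shows that with $\cV_1+\cV_2$ in \eqref{eq:mEL}, the limit in (ii) would be $(1+2C_*)^{-1}\chi_1^2$. Moreover, \eqref{eq:general} shows that recentering changes the limit when $C_*>0$. In practice one can recenter by subtracting the hypothesized value from every base learner before forming the pseudo-values.

\section{Application to honest random forests}\label{sec:RF}
For honest forests, the Lindeberg condition follows from the low-level conditions that CMO already impose. Let $Z_i=(X_i,Y_i)$, and let $\mathcal T$ be the prediction at a fixed point $x_0$ of a symmetric regression tree grown on $s$ observations. We use the terminology of \citet{wagerathey}. The tree is \emph{honest} if the responses averaged in its leaves are not used to place splits. It is \emph{random-split} if every split uses each of the $d$ features with probability at least $p_0/d$, where $p_0>0$. It is \emph{$\alpha$-regular} if each child receives at least a fraction $\alpha$ of its parent's estimation sample and each leaf holds between $k$ and $2k-1$ points of that sample, with $k$ fixed.

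\begin{theorem}\label{thm:RF}
Let $X_1$ be uniform on $[0,1]^d$ and $\E[|Y_1|^q]<\infty$ for some $q\ge4$. Let $\mu(x)=\E[Y_1\mid X_1=x]$ and $\E[Y_1^2\mid X_1=x]$ be Lipschitz, and let $\Var(Y_1\mid X_1=x)>0$ for all $x$. Let the tree be honest, random-split and $\alpha$-regular with $0<\alpha\le0.2$, and let $s\asymp n^\beta$, where
\[
\frac1{1+\kappa}<\beta<1-\frac2q,\qquad \kappa=\frac{p_0}{d}\,\frac{\log(1-\alpha)}{\log\alpha}.
\]
Take $h=\mathcal T-\mu_n$, where the centering constant $\mu_n$ is either $\E[\mathcal T]$ or $\mu(x_0)$. If $c_n\to C_*\in[0,\infty)$, then
\[
\tilde\ell(\mu(x_0)-\mu_n)\dto\chi_1^2 .
\]
\end{theorem}

We derive this from Theorem \ref{thm:mEL} in Section \ref{app:RF}. The range of $\beta$ is that of CMO, who require $q>6$. The first choice of $\mu_n$ is their normalization, and the second can be computed when testing a value of $\mu(x_0)$.

\section{Necessity of the Lindeberg condition}\label{sec:nec}
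We now drop Assumption \ref{asm:L} and work under exactly the hypotheses of CMO. Nothing in this section is needed for Theorems \ref{thm:EL}--\ref{thm:RF}.

\begin{theorem}\label{thm:nec}
Let Assumption \ref{asm:basic} {\rm (i)}, \eqref{eq:cmo1} and \eqref{eq:cmo2} hold, with $\theta_n=0$ and $c_n\to C_*\in[0,\infty)$. There are constants $\gamma_n\in[0,1]$ such that $\|\xi\|^2=\gamma_n+o_p(1)$, and Assumption \ref{asm:L} holds if and only if $\gamma_n\to1$. Along any subsequence on which $\gamma_n\to\gamma$, we have $\hat\theta/\tau\dto\mathcal N(0,\gamma)$ and
\begin{align*}
{\rm (i):}\quad&\ell(\theta_n)\dto\frac{\gamma}{\gamma+C_*}\chi_1^2&&\text{if }\gamma+C_*>0,\\
{\rm (ii):}\quad&\tilde\ell(\theta_n)\dto\chi_1^2&&\text{if }\gamma>0 .
\end{align*}
In particular, when $C_*>0$, conclusion {\rm (i)} of Theorem \ref{thm:mEL} holds if and only if Assumption \ref{asm:L} does.
\end{theorem}

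The proof is in Section \ref{app:nec}. The following example shows that every $\gamma\in[0,1]$ occurs and that the positivity conditions cannot be removed.

\begin{example}
Let $Z=(\varepsilon,W)$, where $\varepsilon$ is a fair sign and $W$ is an independent uniform variable on $[0,1]$. Let the $\omega_\iota$ be fair signs. Fix $\gamma\in[0,1]$, put $s=\lceil n^{1/5}\rceil$ and $\delta=1/(n\log n)$, and define
\[
h_\iota=\omega_\iota+\sum_{i\in\iota}g(Z_i),\qquad
g(Z)=n^{-2/5}\left(\sqrt\gamma\,\varepsilon+\sqrt{1-\gamma}\,\frac{\I\{W\le\delta\}-\delta}{\sqrt{\delta(1-\delta)}}\right).
\]
Then $\theta_n=0$, $\zeta_1=n^{-4/5}$, $\zeta_s=1+s\zeta_1\to1$, and $g^2\le n^{1/5}\log n$. Thus Assumption \ref{asm:basic} (i) holds, and $\E[h^2\mid Z_1]\le n^{1/5}\log n+\zeta_s=o(n/s)$. The inequality of \citet{rosenthal} gives $\E[h^6]\lesssim1+s\E[g^6]+(s\zeta_1)^3\lesssim1$. The event $G$ that all $W_i$ exceed $\delta$ has probability tending to one. On $G$ we have $\max_\iota|h_\iota|=O(1)$ and $\xi_i=\varepsilon_i\sqrt{\gamma/n}+o(1/n)$ uniformly in $i$. Hence \eqref{eq:cmo1} and \eqref{eq:cmo2} hold, and $\gamma_n\to\gamma$.

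Take $\gamma=1/2$ and choose $N\asymp n^{8/5}$ so that $c_n=1$. Then $\ell(0)\dto\chi_1^2/3$, whereas the printed theorem asserts $\chi_1^2/2$. Also $\hat\theta/\sqrt{\tau^2+\zeta_s/N}\dto\mathcal N(0,1/2)$, so the central limit theorem that CMO quote from \citet{peng2022} likewise needs an additional condition.

Next take $\gamma=0$ and $p=1$, so that $c_n\to0$. On $G$ we have $h_\iota=\omega_\iota-u_n$, where the constant $u_n$ is at least $1/n$ for large $n$. Therefore $V_i(0)=-u_n+n\bar\omega-(n-1)\bar\omega^{(i)}$, where $\bar\omega$ and $\bar\omega^{(i)}$ each average at least $\binom{n-1}s$ independent signs. By Chebyshev's inequality, all $V_i(0)$ are negative with probability at least $\Prob(G)-4n^5/\binom{n-1}s\to1$. In that case their mean $\hat\theta$ is negative, and so are the modified values $V_i(0)+(\hat r-1)\hat\theta$. Hence $\ell(0)=\tilde\ell(0)=\infty$ with probability tending to one.
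\end{example}

\appendix
\section{Proof of main results}

\subsection{Hoeffding's decomposition}\label{app:H}
Take $n$ so large that $2\le s\le n/2$, and write $\theta=\theta_n$. Hoeffding's decomposition \citep{efronstein,peng2022} provides mutually orthogonal variables $H_A$, indexed by the sets $A\subset\{1,\ldots,n\}$ with $|A|\le s$, such that
\[
h_\iota=\sum_{A\subseteq\iota}H_A,\qquad H_\emptyset=\theta,\qquad H_{\{i\}}=g(Z_i),
\]
and $\E[H_A^2]$ depends only on $|A|$. To accommodate $\omega$, one decomposes $\E[h_\iota\mid Z_\iota]$ and adds $h_\iota-\E[h_\iota\mid Z_\iota]$ to the top term $H_\iota$. This preserves orthogonality, since the added terms are independent and centered given the data.

For $|A|=j$, put $w_j=\binom sj\E[H_A^2]$. Then $w_1=s\zeta_1$ and $\sum_{j\ge1}w_j=\zeta_s$. The fraction of subsamples that contain $A$ is $\pi_j=\binom sj/\binom nj\le(s/n)^j$. Hence
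\begin{equation}\label{eq:H}
U(h):=\binom ns^{-1}\sum_\iota h_\iota=\sum_A\pi_{|A|}H_A,\qquad
\sum_{|A|=j}\pi_j^2\,\E[H_A^2]=\pi_jw_j .
\end{equation}
The first-order terms are $\pi_1H_{\{i\}}=\tau\xi_i$. Since $jx^j\le2x^2$ for $j\ge2$ and $0\le x\le1/2$, the higher orders satisfy
\begin{equation}\label{eq:tail}
\frac1{\tau^2}\sum_{j\ge2}j\pi_jw_j\le\frac{2(s/n)^2\zeta_s}{\tau^2}=\frac{2\zeta_s}{n\zeta_1}\to0 .
\end{equation}
Finally, let $f$ be any square-integrable symmetric kernel, and put $\hat U(f)=N^{-1}\sum_\iota\rho_\iota f_\iota$. Equation \eqref{eq:H} applied to $f$, and the independence of the $\rho_\iota$, give
\begin{equation}\label{eq:var}
\Var(U(f))\le\frac sn\E[f^2],\qquad \E\bigl[(\hat U(f)-U(f))^2\bigr]\le\frac1N\E[f^2].
\end{equation}

\subsection{Proof for Theorems \ref{thm:EL} and \ref{thm:mEL}}\label{app:main}
It suffices to prove \eqref{eq:general}. Assumption \ref{asm:L} enters only in Step 4. Both $\|\xi\|$ and $\sum_i\xi_i$ have second moment one and so are $O_p(1)$.

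\medskip
\noindent\textbf{Step 1: the averages.}
Since $s\zeta_1\le\zeta_s$, we have $1/N\le c_n/n=O(1/n)$. By \eqref{eq:var} with $f=1$ and $f=h^2$, and Assumption \ref{asm:basic} (ii),
\begin{equation}\label{eq:lln}
B/N\pto1,\qquad U(h^2)=\E[h^2]+o_p(\zeta_s),\qquad \hat U(h^2)=\E[h^2]+o_p(\zeta_s).
\end{equation}
In particular we may assume $B>0$, and then $\hat\theta-\theta=(N/B)\hat U(h-\theta)$. By \eqref{eq:var}, replacing $\hat U(h-\theta)$ by $U(h-\theta)$ incurs a mean squared error of at most $\zeta_s/N=c_n\tau^2/s=o(\tau^2)$. So \eqref{eq:H} and \eqref{eq:tail} give
\begin{equation}\label{eq:T}
(\hat\theta-\theta)/\tau=\sum_i\xi_i+o_p(1).
\end{equation}
As $\tau^2\le s\zeta_s/n=o(\zeta_s)$ and $\theta^2=O(\zeta_s)$, it follows that $\hat\theta^2=\theta^2+o_p(\zeta_s)$. Hence $\hat\zeta_s/\zeta_s\pto1$ and
\begin{equation}\label{eq:V2}
\cV_2/(n\tau^2)\pto C_* .
\end{equation}

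\medskip
\noindent\textbf{Step 2: the pseudo-values.}
For $|A|=j\le s$, let $a_A\in\R^n$ have entries $1$ on $A$ and $-j/(n-j)$ off $A$. Its entries sum to zero, $a_\emptyset=0$, and $\|a_A\|^2=nj/(n-j)\le2j$. By the definition of $\hat\theta^{(i)}$, we have $V(\hat\theta)=\frac{n-1}B\sum_\iota\rho_\iota h_\iota a_\iota$. Splitting $\rho_\iota=p+(\rho_\iota-p)$ gives
\[
D:=\frac{V(\hat\theta)}{n\tau}=\frac{(n-1)N}{nB}\,(m+y),
\]
where
\[
m=\frac1\tau\binom ns^{-1}\sum_\iota h_\iota a_\iota,\qquad
y=\frac1{\tau N}\sum_\iota(\rho_\iota-p)h_\iota a_\iota .
\]

\emph{The signal $m$.} The average of $a_\iota$ over $\iota\supseteq A$ equals one on $A$, is constant off $A$, and sums to zero. It is therefore $a_A$, and
\[
m=\frac1\tau\sum_A\pi_{|A|}H_Aa_A=\sum_i\xi_ia_{\{i\}}+\frac1\tau\sum_{|A|\ge2}\pi_{|A|}H_Aa_A .
\]
The first sum on the right has $i$-th entry $\xi_i-(n-1)^{-1}\sum_{i'\ne i}\xi_{i'}$, so its mean squared distance from $\xi$ is $1/(n-1)$. By orthogonality, the second term has mean squared norm at most $2\tau^{-2}\sum_{j\ge2}j\pi_jw_j$. Thus \eqref{eq:tail} gives $\|m-\xi\|\pto0$.

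\emph{The noise $y$.} Write $y=\sum_\iota\eta_\iota e_\iota$, where $e_\iota=a_\iota/\|a_\iota\|$, $\eta_\iota=b(\rho_\iota-p)h_\iota$, and $b=\|a_\iota\|/(\tau N)$. Note that
\[
Nb^2=\frac n{n-s}\,\frac{c_n}{\zeta_s}.
\]
The matrix $\sum_\iota e_\iota e_\iota^\top$ is invariant under permutations of the coordinates, annihilates $\one$, and has trace $\binom ns$. It is therefore $L=\binom ns/(n-1)$ times the orthogonal projection onto $\one^\perp$.

Condition on all the $Z_i$ and $\omega_\iota$. The $\eta_\iota$ are then independent and centered, with variances $v_\iota=p(1-p)b^2h_\iota^2$ and fourth moments at most $pb^4h_\iota^4$. So Lemma \ref{lem:noise} applies, and its bound $\Delta$ satisfies
\[
\E[\Delta]\le(Nb^2)^2\,\E[h^4]\left(\frac1N+\frac3{n-1}\right)\lesssim\frac{\E[h^4]}{n\zeta_s^2}\to0 .
\]
Use the lemma once with the coordinate vectors and once with the single vector $\xi/\|\xi\|$, which the conditioning has fixed (the case $\xi=0$ is trivial). Markov's inequality yields
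\[
\|y\|^2-\sum_\iota v_\iota\pto0,\qquad \|y\|_\infty\pto0,\qquad \langle\xi,y\rangle\pto0 .
\]
Since $\binom ns\ge\binom n2$, we have $pc_n=\frac{n^2}{s\binom ns}\frac{\zeta_s}{n\zeta_1}\to0$. Hence, by \eqref{eq:lln},
\[
\sum_\iota v_\iota=\frac n{n-s}\,(1-p)c_n\,\frac{U(h^2)}{\zeta_s}\pto(1+\nu)C_* .
\]
Combining the two parts, we obtain $\|D-\xi-y\|\pto0$, and therefore
\begin{equation}\label{eq:D}
\frac{\cV_1}{n\tau^2}=\|D\|^2=\|\xi\|^2+(1+\nu)C_*+o_p(1),\qquad
\|D\|_\infty\le\|\xi\|_\infty+o_p(1).
\end{equation}

\medskip
\noindent\textbf{Step 3: the likelihood.}
Suppose that, for some constant $\gamma\in[0,1]$,
\begin{equation}\label{eq:array}
\|\xi\|_\infty\pto0,\qquad\|\xi\|^2\pto\gamma,\qquad\sum_i\xi_i\dto\mathcal N(0,\gamma),
\end{equation}
and that $v:=\gamma+(1+\nu)C_*>0$. For any random scalar $r=O_p(1)$, put $z=D+r(\hat\theta-t_n)\one/(n\tau)$. By \eqref{eq:T}, $\|z-D\|=O_p(n^{-1/2})$, so \eqref{eq:D} gives $\|z\|^2\pto v$ and $\|z\|_\infty\pto0$. The entries of $D$ sum to zero, so $\sum_iz_i=r\sum_i\xi_i+o_p(1)$. Since $\mathcal L$ is scale invariant, Lemma \ref{lem:EL} gives
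\begin{equation}\label{eq:master}
\mathcal L\bigl(V(\hat\theta)+r(\hat\theta-t_n)\one\bigr)=\frac{r^2}{v}\Bigl(\sum_i\xi_i\Bigr)^2+o_p(1).
\end{equation}
If $v>C_*$, then $\hat r^2\pto v/(v-C_*)$ by \eqref{eq:V2} and \eqref{eq:D}. Taking $r=1$ and $r=\hat r$, we conclude that
\begin{equation}\label{eq:limits}
\ell(t_n)\dto\frac\gamma v\chi_1^2,\qquad\text{and}\qquad
\tilde\ell(t_n)\dto\frac{\gamma}{v-C_*}\chi_1^2\quad\text{if }v>C_* .
\end{equation}
With $\cV_1+\cV_2$ in the definition of $\hat r$, \eqref{eq:master} would give the denominator $v+C_*$ instead.

\medskip
\noindent\textbf{Step 4: the Lindeberg condition.}
It remains to check \eqref{eq:array} with $\gamma=1$. The third limit is Lindeberg's theorem. For the other two, let $\epsilon_n\to0$ so slowly that $n\E[\xi_1^2\I\{|\xi_1|>\epsilon_n\}]=o(\epsilon_n^2)$. Then $\Prob(\|\xi\|_\infty>\epsilon_n)\to0$, while $\sum_i\xi_i^2\I\{|\xi_i|\le\epsilon_n\}$ has mean $1-o(1)$ and variance at most $\epsilon_n^2$. \qed

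\subsection{Proof for Theorem \ref{thm:RF}}\label{app:RF}
As CMO do, we take two facts about trees from \citet[Theorems 3 and 5, and Corollary 6 for double-sample trees]{wagerathey}. Under the present hypotheses,
\begin{equation}\label{eq:WA}
|\E[\mathcal T]-\mu(x_0)|\lesssim s^{-\kappa/2},\qquad \frac{\zeta_s}{s\zeta_1}\lesssim(\log s)^d .
\end{equation}
The second bound gives Assumption \ref{asm:basic} (i).

Condition on the features, on $\omega$, and on the responses used for splitting. By honesty, $\mathcal T$ is then an average of at most $2k-1$ independent responses. Their means are bounded and their variances are bounded away from zero and infinity, by continuity on the cube. Hence $\zeta_s\asymp1$ and $\E[h^2]\lesssim1$. Also $|\mathcal T|^q\le\sum_{i\le s}|Y_i|^q$, so $\E[|h|^q]\lesssim s$. H\"older's inequality and $\beta<1-2/q$ now give Assumption \ref{asm:basic} (ii):
\[
\E[h^4]\le\E[h^2]^{\frac{q-4}{q-2}}\,\E[|h|^q]^{\frac2{q-2}}\lesssim s^{\frac2{q-2}}=o(n/s).
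\]

The martingale differences $M_i=\E[h\mid Z_1,\ldots,Z_i]-\E[h\mid Z_1,\ldots,Z_{i-1}]$, $i\le s$, satisfy $\E[M_i\mid Z_i]=g(Z_i)$. By Jensen's inequality and the square function inequality of \citet{burkholder},
\[
s\,\E[|g(Z_1)|^q]\le\sum_i\E[|M_i|^q]\le\E\Bigl[\Bigl(\sum_iM_i^2\Bigr)^{q/2}\Bigr]\lesssim\E\Bigl[\Bigl|\sum_iM_i\Bigr|^q\Bigr]\lesssim\E[|h|^q]\lesssim s .
\]
Therefore $n\E[|\xi_1|^q]\lesssim n\{s(\log s)^d/n\}^{q/2}\to0$, again because $\beta<1-2/q$. This implies Assumption \ref{asm:L}.

Finally, \eqref{eq:WA} and $\beta>1/(1+\kappa)$ give $(\E[\mathcal T]-\mu(x_0))^2/\tau^2\lesssim ns^{-1-\kappa}(\log s)^d\to0$. For either choice of $\mu_n$, both $\theta_n$ and $t_n=\mu(x_0)-\mu_n$ are thus $o(\tau)$, and \eqref{eq:general} applies with $\nu=0$. \qed

\subsection{Proof for Theorem \ref{thm:nec}}\label{app:nec}
We first show that $\|\xi\|_\infty\pto0$. Fix $\epsilon>0$ and put $K=\epsilon\sqrt{n\zeta_1}$, which tends to infinity. By the Cauchy--Schwarz inequality, for almost every $z$,
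\[
|g(z)|\le K+\bigl\{\E[h^2\mid Z_1=z]\;\Prob(|h|>K\mid Z_1=z)\bigr\}^{1/2}.
\]
By \eqref{eq:cmo2}, for large $n$ the inequality $|g(z)|>2K$ therefore forces $\Prob(|h|>K\mid Z_1=z)\ge s/n$.

Among the last $\lfloor n/2\rfloor$ indices, fix at least $n/(3s)$ disjoint blocks of size $s-1$. Condition on the first $\lceil n/2\rceil$ observations, and suppose that one of them, $Z_i$, has $|g(Z_i)|>2K$. Adjoining $i$ to each block gives conditionally independent kernel values. At least one of them exceeds $K$ in absolute value with probability at least $1-e^{-1/3}$. Hence
\[
\Prob(\|\xi\|_\infty>2\epsilon)\le2\,\Prob\Bigl(\max_{i\le\lceil n/2\rceil}|g(Z_i)|>2K\Bigr)\le\frac{2\,\Prob(\max_\iota|h_\iota|>K)}{1-e^{-1/3}}\to0 .
\]

Choose $\epsilon_n\to0$ with $\Prob(\|\xi\|_\infty>\epsilon_n)\to0$. By independence, $n\Prob(|\xi_1|>\epsilon_n)\to0$. Put $\xi_i'=\xi_i\I\{|\xi_i|\le\epsilon_n\}$ and $\gamma_n=n\E[(\xi_1')^2]\in[0,1]$. Then $\xi'=\xi$ with probability tending to one, and $\|\xi'\|^2$ has mean $\gamma_n$ and variance at most $\epsilon_n^2$. Since $\E[\xi_1]=0$, the Cauchy--Schwarz inequality gives $|n\E[\xi_1']|\le\{n\Prob(|\xi_1|>\epsilon_n)\}^{1/2}\to0$. Along a subsequence with $\gamma_n\to\gamma$, Lindeberg's theorem for the $\xi_i'$ (or Chebyshev's inequality if $\gamma=0$) now yields \eqref{eq:array}. The stated limits follow from \eqref{eq:T} and \eqref{eq:limits}.

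If $\gamma_n\to1$, then Assumption \ref{asm:L} holds, because $n\E[\xi_1^2\I\{|\xi_1|>\epsilon_n\}]=1-\gamma_n$. The converse follows from Step 4 of Section \ref{app:main}. The last assertion holds because, for $C_*>0$, the equation $\gamma/(\gamma+C_*)=1/(1+C_*)$ forces $\gamma=1$. \qed

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}[Isotropic noise]\label{lem:noise}
Let $(e_\iota)$ be finitely many unit vectors in $\R^n$ such that $\sum_\iota\langle u,e_\iota\rangle^2\le L$ for every unit vector $u$. Let $(\eta_\iota)$ be independent centered random variables with variances $v_\iota$ and finite fourth moments. Put $y=\sum_\iota\eta_\iota e_\iota$ and $\Delta=\sum_\iota(\E[\eta_\iota^4]+3Lv_\iota^2)$. Then, for every orthonormal family $(u_k)$,
\[
\E\Bigl[\Bigl(\|y\|^2-\sum_\iota v_\iota\Bigr)^2\Bigr]\le\Delta,\qquad
\sum_k\E[\langle u_k,y\rangle^4]\le\Delta .
\]
\end{lemma}

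\noindent\textbf{Proof.} Order the indices arbitrarily. The summands in
\[
\|y\|^2-\sum_\iota v_\iota=\sum_\iota(\eta_\iota^2-v_\iota)+2\sum_{\iota<\iota'}\eta_\iota\eta_{\iota'}\langle e_\iota,e_{\iota'}\rangle
\]
are centered and uncorrelated. Its second moment is thus at most $\sum_\iota\E[\eta_\iota^4]+2\sum_{\iota,\iota'}v_\iota v_{\iota'}\langle e_\iota,e_{\iota'}\rangle^2$. Since $2v_\iota v_{\iota'}\le v_\iota^2+v_{\iota'}^2$, the last term is at most $2L\sum_\iota v_\iota^2$. This proves the first bound.

For a unit vector $u$, independence and then the Cauchy--Schwarz inequality give
\[
\E[\langle u,y\rangle^4]\le\sum_\iota\E[\eta_\iota^4]\langle u,e_\iota\rangle^4+3\Bigl(\sum_\iota v_\iota\langle u,e_\iota\rangle^2\Bigr)^2
\le\sum_\iota\bigl(\E[\eta_\iota^4]+3Lv_\iota^2\bigr)\langle u,e_\iota\rangle^2 .
\]
Sum over $u=u_k$ and use $\sum_k\langle u_k,e_\iota\rangle^2\le1$. \qed

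\begin{lemma}[Quadratic expansion]\label{lem:EL}
Let $z\in\R^n$ be random, with $S:=\sum_iz_i=O_p(1)$, $\|z\|^2\pto v\in(0,\infty)$ and $\|z\|_\infty\pto0$. Then $\mathcal L(z)=S^2/v+o_p(1)$.
\end{lemma}

\noindent\textbf{Proof.} Let $F(\lambda)=2\sum_i\log(1+\lambda z_i)$ and $\lambda_0=S/v=O_p(1)$. We have $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$, and $\sum_i|z_i|^3\le\|z\|_\infty\|z\|^2\pto0$. Hence, uniformly over $|\lambda-\lambda_0|\le1$,
\[
F(\lambda)=2\lambda S-\lambda^2v+o_p(1)=S^2/v-v(\lambda-\lambda_0)^2+o_p(1).
\]
With probability tending to one, $F(\lambda_0\pm1)<F(\lambda_0)$. The concave function $F$ then attains its supremum in this interval, where its maximum is $S^2/v+o_p(1)$. \qed

\end{document}
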